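# The Limits of Decomposable Scores for Gene Network Inference under Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropouts distort the joint distribution of single-cell expression data. Dai et al. (2024) showed that the gene regulatory network can nevertheless be recovered by conditional independence tests with test-wise deletion. We show that this guarantee does not extend to *decomposable scores*, that is, sums of terms each computed from the contingency table of one gene and its candidate parents. We construct a prior over networks of $3m$ on/off genes, with fixed and arbitrarily small dropout rates. As the sample size grows, test-wise deletion succeeds under this prior with probability tending to one, while every decomposable score succeeds with probability at most $2^{-m}+o(1)$. The prior has a density, so the failure is not confined to a null set of parameters. A second construction gives the same bound without biological zeros, using self-masking, two parents per gene and an unknown causal order. The conditions are tight. Without biological zeros, we give scores that are consistent for almost all parameters when the search is over forests or the order is known. All results concern genes with finitely many expression levels.

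## 1 Introduction

A zero in single-cell RNA sequencing data may be biological, meaning that the gene is not expressed, or technical, meaning that its transcripts were missed. Technical zeros are called *dropouts*. Dai et al. (2024) studied their effect on gene regulatory network inference through the *causal dropout model*, in which the chance of missing a gene depends only on its own expression. The true joint distribution is generally unidentifiable in this model (see also Phung et al., 2024). Its conditional independence (CI) relations, however, can be read from the cells in which the conditioning genes are nonzero. This adapts test-wise deletion from the missing data literature (Strobl et al., 2018; Tu et al., 2019) and makes constraint-based methods such as PC (Spirtes et al., 2000) consistent.

The other main approach to causal discovery maximizes a decomposable score. Decomposability underlies greedy equivalence search (GES; Chickering, 2002) and exact search by dynamic or integer programming (Silander & Myllymäki, 2006; Cussens, 2011). With complete data, scoring and CI testing are closely related (Cowell, 2001). Following Nandy et al. (2018) and Shen et al. (2022), Dai et al. run GES by deciding each move with a CI test, so they never need a score. Is there a dropout-corrected score, which could then be handed to any score-based solver?

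The closest results concern ordinary missing data. Balov (2013) and Bodewes & Scutari (2021) proved that the penalized node-average likelihood is consistent when entries are missing completely at random. They also showed that it can fail with the BIC penalty. Liu & Constantinou (2022) compare neighboring graphs on their jointly complete cases and note that these comparisons can cycle. These works analyze particular scores. We know of no earlier lower bound covering all decomposable scores in a missing data model whose graph is identifiable by CI tests.

**Contributions.** For genes with finitely many levels, we prove the following.

1. With biological zeros, no decomposable score is consistent, even for three on/off genes with fixed dropout rates and a known order (Theorem 1).
2. Without biological zeros, self-masking gives the same obstruction for suitable level sets, once two parents are allowed and the order is unknown (Theorem 2).
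3. On $p$ genes, inconsistency persists in both settings if each local term may also read a preassigned panel of fewer than $p/35$ other genes (Theorem 3).
4. In the remaining cases, consistent scores exist (Theorem 4). This yields the classification in Corollary 2.

## 2 Causal Dropout Model and Motivation of Our Lower Bounds

### 2.1 Warmup: The Model and Test-wise Deletion

Gene $i\in[p]$ has true expression $Z_i$ in a finite set of at least two nonnegative *levels*. The vector $\mathbf Z$ follows a directed acyclic graph (DAG) $G$ with strictly positive conditional probability tables. We observe $n$ independent cells, each a copy of $\mathbf X$, where
$$X_i=(1-D_i)Z_i,\qquad P(D_i=0\mid\mathbf Z)=\pi_i(Z_i),$$
and the indicators $D_i$ are independent given $\mathbf Z$. We call $\pi_i$ the *detection curve* and $P(X_i=0\mid Z_i\ne0)$ the *dropout rate*.

A *design* specifies $p$, the level sets, and one of three mechanisms for each gene:

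- *no dropout*: $\pi_i\equiv1$;
- *fixed rate*: $\pi_i$ is an unknown constant in $(0,1)$;
- *self-masking*: $\pi_i$ is an unknown function from the nonzero levels to $(0,1)$.

The design has *biological zeros* if $0$ is a level of some gene. The tables and curves form a parameter $\theta$ in an open subset $\Theta_G$ of a Euclidean space. The support $\mathcal X$ of $\mathbf X$ is a product set that depends only on the design. We write $[G]$ for the Markov equivalence class of $G$.

We use Theorem 1 of Dai et al. in the following form. All proofs are in Appendix A.

**Proposition 1** (Test-wise deletion is correct). *For every design, every $G$ and almost every $\theta\in\Theta_G$, genes $i,j$ are d-separated by $S$ if and only if $X_i$ and $X_j$ are independent given $\mathbf X_S=z$ for every $z$ with nonzero entries.*

PC with test-wise deletion and a consistent CI test therefore returns $[G]$ with probability tending to one, for almost every $\theta$.

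### 2.2 Decomposable Scores and Existing Instances

A *search space* is either $\mathcal G_d$, the DAGs with at most $d\ge1$ parents per gene, or $\mathcal G_d^{<}$, those that also respect the known order $1<\dots<p$. Thus $\mathcal G_1$ consists of forests. A gene together with its parents is a *family*. For $F\subset[p]$, let $N_F$ be the contingency table of $\mathbf X_F$, zeros included.

**Definition 1** (Decomposable score). A decomposable score has the form
$$\operatorname{Score}_n(G)=\sum_{i=1}^p s_{n,i,\operatorname{pa}_G(i)}\big(N_{\operatorname{pa}_G(i)\cup\{i\}}\big),$$
where the local terms are arbitrary real functions and may be tailored to the design. We abbreviate them as $s(i\mid S)$. The score *recovers* $G$ if all its maximizers over the search space lie in $[G]$. It is *consistent* if this has probability tending to one for every $G$ in the search space and almost every $\theta\in\Theta_G$.

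We assume no continuity, score equivalence or computability. The definition includes BIC and BDeu on raw data, the node-average likelihood with any additive penalty, and zero-inflated or hurdle likelihoods fitted family by family.

### 2.3 Motivation: Two Regulators That Pairwise Tables Cannot Tell Apart

**Example 1.** Consider three on/off genes, with levels $\{0,1\}$. Gene 1 represses gene 2. In $G$, gene 1 activates a target, gene 3. In $H$, gene 2 represses that target:
$$G:\ 2\leftarrow1\to3,\qquad H:\ 1\to2\to3 .$$
Let $h$ be the middle gene and $k$ the other member of $\{1,2\}$. In both models set
$$P(Z_h=1)=\tfrac23,\qquad P(Z_k=1\mid Z_h=1)=\tfrac16,\qquad P(Z_k=1\mid Z_h=0)=\tfrac23 .$$
The remaining parameters are as follows.

| | $P(Z_3=1\mid Z_h=1)$ | $P(Z_3=1\mid Z_h=0)$ | $(\pi_1,\pi_2,\pi_3)$ |
|---|---|---|---|
| $G$ | $5/8$ | $1/4$ | $(1/4,1/2,1/2)$ |
| $H$ | $3/8$ | $3/4$ | $(1/2,1/4,1/2)$ |

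Both models give
$$\mathbb E\mathbf X=(\tfrac16,\tfrac16,\tfrac14),\quad \mathbb EX_1X_2=\tfrac1{72},\quad \mathbb EX_1X_3=\tfrac5{96},\quad \mathbb EX_2X_3=\tfrac3{96}.$$
Every pair of genes thus has the same observed law in both, and a decomposable score evaluates these graphs through pairs alone. The full laws differ: $\mathbb EX_1X_2X_3$ is $5/1152$ under $G$ and $3/1152$ under $H$.

Exchanging a leaf with its neighbor is a known ambiguity of tree models under unknown noise (Katiyar et al., 2020; Casanellas et al., 2021). There the entire observed law is unchanged, so all methods fail. Here a single deletion-based CI test resolves the ambiguity.

## 3 Lower Bounds for Scores in the Presence of Dropouts

### 3.1 Twin Models

Example 1 leaves two gaps. A score might fail only at exceptional parameters. It might also exploit the joint fluctuations of the pairwise tables, which depend on the full law. The next definition and lemma close both gaps.

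For a collection $\mathcal F$ of gene sets, let $\Phi_G(\theta)$ list the laws of $\mathbf X_F$ for $F\in\mathcal F$. It takes values in the affine space $\mathbb A$ of all lists obtained by marginalizing a signed measure of mass one on $\mathcal X$.

**Definition 2** (Twins). Models $(G,\theta_G)$ and $(H,\theta_H)$ with $[G]\neq[H]$ are *twins* if, for some $\mathcal F$:

- **(T1)** $\Phi_G(\theta_G)=\Phi_H(\theta_H)$.
- **(T2)** Both maps into $\mathbb A$ have surjective derivative at these points.
- **(T3)** Each gene either has the same parents throughout $[G]\cup[H]$, or has each of its families in these DAGs contained in a member of $\mathcal F$.

**Lemma 1** (Twins force guessing). *Suppose the search space contains the graphs of two twins. There are priors $\Pi_G,\Pi_H$ with densities, supported arbitrarily close to $\theta_G,\theta_H$, with the following property. Form $m$ disjoint blocks, each drawn independently from $(G,\Pi_G)$ or $(H,\Pi_H)$ by a fair coin. As $n\to\infty$, every decomposable score recovers the resulting network with probability at most $2^{-m}+o(1)$, uniformly over scores. PC with test-wise deletion recovers it with probability tending to one.*

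A blind guess among the $2^m$ networks succeeds with probability $2^{-m}$.

### 3.2 Biological Zeros

**Theorem 1** (Lower bound with biological zeros). *Fix $\varepsilon>0$ and $m\ge1$. Consider $3m$ on/off genes with fixed dropout rates, and any search space $\mathcal G_d$ or $\mathcal G_d^<$. There is a prior, uniform over $2^m$ forests and with a density on each parameter space, such that:*

1. *every dropout rate is below $\varepsilon$;*
2. *PC with test-wise deletion recovers the network with probability tending to one;*
3. *every decomposable score recovers it with probability at most $2^{-m}+o(1)$.*

GES needs only *local consistency* (Chickering, 2002). In the limit, adding $j$ to the parent set $S$ of $i$ must raise the score if $Z_i$ and $Z_j$ are dependent given $\mathbf Z_S$, and lower it otherwise. This is also unattainable.

**Corollary 1** (No score behind GES). *For three on/off genes with fixed dropout rates, no decomposable score is locally consistent.*

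Dai et al.'s use of CI tests inside GES therefore cannot, in general, be replaced by the increments of a decomposable score.

### 3.3 Self-masking without Biological Zeros

Example 1 relies on a level that is never observed. One might hope that the obstruction disappears when every zero is known to be technical and every level can be detected. It does not.

**Theorem 2** (Lower bound with self-masking alone). *Fix $\varepsilon>0$, $m\ge1$ and the search space $\mathcal G_d$ with $d\ge2$. Consider $2m$ self-masking genes with levels $\{1,\dots,121\}$, and $3m$ genes with levels $\{1,2,3\}$ and no dropout. There is a prior, uniform over $2^m$ networks in $\mathcal G_2$ and with a density on each parameter space, for which conclusions 1–3 of Theorem 1 hold. Under this prior all self-masking detection curves are strictly increasing.*

Each block has five genes $w,a,b,u,v$. Both twins contain $w\to a\leftarrow b$, and their other edges are
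$$G:\ a\to u\to v\leftarrow b,\qquad H:\ a\to u\leftarrow v\leftarrow b. \tag{1}$$
The relevant tables reveal the law of $(Z_u,Z_v)$ at each level of $a$ and of $b$, but not how frequent those levels are. Graph $G$ requires the $u$-to-$v$ conditional tables at levels of $a$ to be averages of those at levels of $b$. Graph $H$ requires the $v$-to-$u$ tables at levels of $b$ to be averages of those at levels of $a$.

Averaging usually weakens dependence, so these requirements appear to conflict. We meet both using a positive $3\times3$ distribution whose reverse conditional table is a mixture of relabeled copies of its forward table and pure noise.

### 3.4 Letting Local Terms Read More Genes

A natural repair is to let each local term consult reference genes. Suppose $s(i\mid S)$ may depend on the joint table of $S\cup\{i\}\cup C(i,S)$. The *panel* $C(i,S)$ may differ between terms, but does not depend on the data or on $n$.

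**Theorem 3** (Preassigned panels must have linear size). *Consider either setting:*

1. *$p=3m$ on/off genes with fixed dropout rates, and any search space;*
2. *the $p=5m$ genes of Theorem 2, now all self-masking, and $\mathcal G_d$ with $d\ge2$.*

*If every panel has fewer than $p/35$ genes, the score is not consistent.*

## 4 On Tightness of the Lower Bounds

Theorem 2 uses self-masking, two parents and an unknown order. Removing any one of these restores a consistent score. Let $\hat P$ be the empirical distribution, with undefined ratios set to zero.

**Theorem 4** (Consistent scores without biological zeros). *Consider any design without biological zeros.*

*(a) On $\mathcal G_1$, the following score is consistent:*
$$s(i\mid\varnothing)=0,\qquad s(i\mid\{j\})=\max_{x,y\ne0}\frac{\hat P(X_i=x,X_j=y)}{\hat P(X_i=x)\hat P(X_j=y)}-1-n^{-1/4}.$$

*(b) Fix one level $x_i$ of each gene. On $\mathcal G_d^<$, for any $d$, the following score is consistent, where $z$ ranges over vectors with nonzero entries:*
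$$s(i\mid S)=\max_z\hat P(X_i=x_i\mid\mathbf X_S=z)-|S|\,n^{-1/4}.$$

Part (a) is the method of Chow & Liu (1968) with a different edge weight. The largest density ratio is a known measure of information leakage (Issa et al., 2020). We use it because the detection curves cancel from it.

The case with neither biological zeros nor self-masking is known, since the data are then missing completely at random. Sum, over genes, the average maximized conditional log-likelihood on the cells where the family is observed. Then subtract $\lambda_n$ times the number of parameters. For faithful, positive discrete networks this score is consistent whenever $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$ (Balov, 2013; Bodewes & Scutari, 2021, Theorem 1).

**Corollary 2** (Classification). *The table states whether a consistent decomposable score exists for every design of the given type.*

| Type of design | $\mathcal G_1$, or any $\mathcal G_d^<$ | $\mathcal G_d$ with $d\ge2$ |
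|---|---|---|
| No biological zeros, fixed rates | Yes (known) | Yes (known) |
| No biological zeros, self-masking | **Yes** (Theorem 4) | **No** (Theorems 2, 3) |
| Biological zeros, either mechanism | **No** (Theorem 1) | **No** (Theorem 1) |

For the last row, note that the two mechanisms coincide on on/off genes.

## 5 Conclusion and Discussions

With complete discrete data, both CI tests and decomposable scores recover the network. Under dropouts, test-wise deletion works in every case of Corollary 2, while decomposable scores work in general only in the cases marked "Yes". Solvers that require such a score cannot inherit the full guarantee of Dai et al. through a better choice of local terms.

Our bounds do not cover the full observed-data likelihood, structural EM (Friedman, 1997), or scores computed after a correction that uses all genes jointly. These fall outside Definition 1. The hard parameter sets have positive measure but may be small, and we make no claim about how often they occur in real data. In Theorem 2 the overall dropout rates are small, but low expression levels are usually missed. The number 121 is not optimized. It remains open to classify individual level sets, and to find the optimal constant in Theorem 3.

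# Appendix

## A Proofs of Main Results

### A.1 Proof of Proposition 1

Let $z$ have nonzero entries. Given $\mathbf X_S=z$, the pair $(Z_i,Z_j)$ has law $P(\cdot\mid\mathbf Z_S=z)$, and the two genes drop out independently. Each dropout channel is injective on signed measures, since it preserves total mass and multiplies the mass of each nonzero level by a positive number. Hence $X_i,X_j$ are independent given $\mathbf X_S=z$ exactly when $Z_i,Z_j$ are independent given $\mathbf Z_S=z$. Under d-separation this holds for all $z$.

Suppose d-separation fails. For fixed finite level sets, almost all conditional probability tables are faithful to $G$ (Meek, 1995). So some tables give dependence at some $z$. After permuting the levels of the genes in $S$, we may assume that $z$ has nonzero entries. Independence at this $z$ then requires a nonzero polynomial in the tables to vanish, which happens only on a null set. ∎

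### A.2 Proof of Lemma 1

**A local limit theorem.** Fix any collection $\mathcal F$. For $x\in\mathcal X$, let $T(x)$ list the point masses at $x_F$, $F\in\mathcal F$. The tables $(N_F)_{F\in\mathcal F}$ are the sum $Y_n$ of $n$ independent copies of $T(\mathbf X)$, which has mean $\Phi_G(\theta)$.

Fix $x_0\in\mathcal X$. The integer vectors $T(x)-T(x_0)$ generate a lattice spanning $\mathbb A-T(x_0)$. In a basis of this lattice we may take $\mathbb A=\mathbb R^\ell$, with $T(\mathcal X)$ containing $0$ and generating $\mathbb Z^\ell$. These coordinates do not depend on the graph or the parameter.

Suppose $\theta_n\to\theta\in\Theta_G$, $y_n\in\mathbb Z^\ell$, and $(y_n-n\Phi_G(\theta_n))/\sqrt n\to z$. Then
$$n^{\ell/2}P_{\theta_n}(Y_n=y_n)\to\varphi_\theta(z), \tag{2}$$
where $\varphi_\theta$ is the centered Gaussian density with the nonsingular covariance of $T(\mathbf X)$.

The proof is the classical one. If $q$ is the law of $\mathbf X$, the characteristic function $\chi$ of $T(\mathbf X)$ satisfies
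$$|\chi(\xi)|^2=1-\sum_{x,x'}q(x)q(x')\big(1-\cos\langle\xi,T(x)-T(x')\rangle\big)\le1-c|\xi|^2$$
on $[-\pi,\pi]^\ell$. Here $c>0$ is uniform near $\theta$, because $q$ is bounded below and the differences generate $\mathbb Z^\ell$. Fourier inversion, the rescaling $\xi\mapsto\xi/\sqrt n$, and dominated convergence give (2).

We record a consequence for later use.

**Lemma 2** (Two-point bound). *If $\Phi_G(\theta)=\Phi_H(\theta')$, no sequence of events determined by $(N_F)_{F\in\mathcal F}$ has probability tending to one under $\theta$ and to zero under $\theta'$.*

*Proof.* Let $t$ be the common value. Apply (2) with $y_n=\lfloor nt+\sqrt n z\rfloor$ and integrate over $z$. Fatou's lemma gives
$$\liminf_n\sum_y\min\{P_\theta(Y_n=y),P_{\theta'}(Y_n=y)\}\ge\int\min(\varphi_\theta,\varphi_{\theta'})>0.\qquad∎$$

**The priors.** By (T1), (T2) and the submersion theorem, there are an open ball $V\subset\mathbb A$ and local coordinates $\theta_G(t,\omega)$, $\theta_H(t,\omega')$ such that
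$$\Phi_G(\theta_G(t,\omega))=t=\Phi_H(\theta_H(t,\omega')). \tag{3}$$
Here $t\in V$, and $\omega,\omega'$ range over open balls. All three balls can be taken arbitrarily small. Let $\Pi_G,\Pi_H$ be uniform in these coordinates.

Under either prior, $\rho_n(t')=n^\ell P(Y_n=\lfloor nt'\rfloor)$ is a probability density. Fix $t'\in V$ and substitute $t=(\lfloor nt'\rfloor-\sqrt n z)/n$ in the integral over the prior:
$$\rho_n(t')=\frac1{|V|}\,\mathbb E_\omega\int\mathbf 1\{t\in V\}\,n^{\ell/2}P_{\theta(t,\omega)}(Y_n=\lfloor nt'\rfloor)\,dz .$$
By (2) and Fatou's lemma, $\liminf\rho_n(t')\ge1/|V|$. So $\int(\mathbf 1_V/|V|-\rho_n)_+\to0$, and $\rho_n\to\mathbf 1_V/|V|$ in $L^1$. The limit is the same for both priors. The total variation distance between their laws of $Y_n$ therefore tends to zero.

**The blocks.** For $\sigma\in\{G,H\}^m$, let $G_\sigma$ be the corresponding disjoint union. Its equivalence class consists of the unions of equivalent blocks. The blocks are independent, so the $2^m$ laws of all the blocks' $\mathcal F$-tables are within $o(1)$ of each other in total variation.

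Let $E_\sigma$ be the event that, within the search space, some member of $[G_\sigma]$ strictly outscores every member of the other $2^m-1$ classes. These events are disjoint, and recovery of $G_\sigma$ implies $E_\sigma$. By (T3), every local term in these comparisons either cancels or is a function of the $\mathcal F$-tables. Hence $\sum_\sigma P(E_\sigma\mid\sigma)\le1+o(1)$, uniformly over scores. Dividing by $2^m$ gives the bound.

The claim about test-wise deletion follows from Proposition 1 and dominated convergence, since the priors have densities. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Take $G,H$ from Example 1. Both lie in $\mathcal G_1^<$, hence in every search space. Let $\mathcal F$ consist of the three pairs, so that (T3) holds. Put
$$q_i=P(Z_i=1),\qquad c_{ij}=\frac{\mathbb EZ_iZ_j}{q_iq_j}-1=\frac{\mathbb EX_iX_j}{\mathbb EX_i\,\mathbb EX_j}-1 .$$
The six numbers $\mathbb EX_i=q_i\pi_i$ and $c_{ij}$ are local coordinates on $\mathbb A$.

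Let $h$ be the middle gene, $j,k$ the other two genes, and $o_h=q_h/(1-q_h)$. Then
$$P(Z_j=1\mid Z_h=1)=q_j(1+c_{hj}),\qquad P(Z_j=1\mid Z_h=0)=q_j(1-o_hc_{hj}). \tag{4}$$
Thus $(q,c_{hj},c_{hk},\pi)$ are coordinates on the parameter space. Conditional independence given $Z_h$ yields
$$1+c_{jk}=q_h(1+c_{hj})(1+c_{hk})+(1-q_h)(1-o_hc_{hj})(1-o_hc_{hk})=1+o_hc_{hj}c_{hk}. \tag{5}$$

Let $\alpha\in(\frac12,\frac23]$, $o=\alpha/(1-\alpha)$ and $\beta\in(0,1)$. Define
$$\begin{aligned}
\theta_G:&\quad q=(\alpha,1-\alpha,\tfrac12),&&c_{12}=-1/o,\quad c_{13}=\tfrac14,&&\pi=(\beta/o,\beta,\beta),\\
\theta_H:&\quad q=(1-\alpha,\alpha,\tfrac12),&&c_{12}=-1/o,\quad c_{23}=-\tfrac14,&&\pi=(\beta,\beta/o,\beta).
\end{aligned}$$
Since $1<o\le2$, all probabilities in (4) lie in $(0,1)$. By (5), both models have $(c_{12},c_{13},c_{23})=(-1/o,\frac14,-\frac14)$. Both have $\mathbb E\mathbf X=\beta(1-\alpha,1-\alpha,\frac12)$. This is (T1).

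Given a nearby point of $\mathbb A$, set $o_h=c_{jk}/(c_{hj}c_{hk})$, keep $q_j,q_k$ fixed, and put $\pi_i=\mathbb EX_i/q_i$. For either graph this is a smooth local right inverse of $\Phi$, which proves (T2).

Choose $\alpha$ near $\frac12$ and $\beta$ near $1$, so that $\beta/o>1-\varepsilon$. The dropout rates are then below $\varepsilon$ near both twins. Lemma 1 proves Theorem 1. ∎

For Corollary 1, local consistency under the first model of Example 1 forces
$$s(3\mid\{1\})>s(3\mid\{1,2\})>s(3\mid\{2\})$$
with probability tending to one. Under the second model it forces the reverse inequalities. The two outer terms use only pairwise tables, which contradicts Lemma 2. ∎

### A.4 Proof of Theorem 2

Take the graphs (1) and $\mathcal F=\{\{a,u,v\},\{b,u,v\}\}$. Comparing v-structures shows that $[G]=\{G\}$, and that $[H]$ consists of $H$ and the graph with $b\to v$ reversed. Genes $w$ and $a$ have the same parents in all three graphs. Every other family lies in a member of $\mathcal F$. So (T3) holds, and it remains to construct the parameters.

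For a positive $3\times3$ probability matrix $A$, let $\mu_A$ be its vector of row sums. Its *channel* is $W_A=\operatorname{diag}(\mu_A)^{-1}A$. Channels lie in the six-dimensional affine space of matrices with unit row sums, and interiors are taken in that space. The group $\Gamma=S_3\times S_3$ acts by permuting rows and columns. Write $\mathbf 1=(1,1,1)^\top$, $O=\mathbf 1\mathbf 1^\top/9$ and $U=W_O$.

**Step 1: a matrix identity.** Let
$$M=\frac1{3000}\begin{pmatrix}242&9&49\\1760&80&560\\198&11&91\end{pmatrix}.$$
Then
$$W_M=\frac1{300}\begin{pmatrix}242&9&49\\220&10&70\\198&11&91\end{pmatrix},\qquad
W_{M^\top}=\frac1{100}\begin{pmatrix}11&80&9\\9&80&11\\7&80&13\end{pmatrix}.$$
The orbit $\Gamma W_M$ contains
$$W'=\frac1{300}\begin{pmatrix}9&242&49\\10&220&70\\11&198&91\end{pmatrix},\qquad
W''=\frac1{300}\begin{pmatrix}91&198&11\\70&220&10\\49&242&9\end{pmatrix}.$$
Adding entries verifies
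$$W_{M^\top}=\tfrac3{10}W'+\tfrac3{10}W''+\tfrac25\,\mathbf 1\nu^\top,\qquad \nu=\tfrac1{40}(1,36,3)^\top. \tag{6}$$

**Step 2: the levels.** Let $\iota_k$ be the vector with entry $0.98$ in position $k$ and $0.01$ elsewhere. Put $J_k=\iota_k\mathbf 1^\top/3$ and $\mathcal J=\{J_1,J_2,J_3\}$. For small $\delta>0$, let $\mathcal C$ consist of the 81 matrices
$$\operatorname{diag}\big((1-\delta)\mathbf 1/3+\delta e_k\big)\,\big((1-\delta)U+\delta E\big),$$
where $e_k$ is a standard basis vector and $E$ is any 0–1 matrix with unit row sums. Define
$$\mathcal A=\mathcal J\cup\Gamma M^\top\cup\mathcal C\cup\{O\},\qquad\mathcal B=\{A^\top:A\in\mathcal A\}.$$
Both sets are $\Gamma$-invariant and have $3+36+81+1=121$ elements. They label the levels of $a$ and $b$. We claim that, for small $\delta$:

- **(i)** every $\mu_B$, $B\in\mathcal B$, is a strictly positive convex combination of $\iota_1,\iota_2,\iota_3$;
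- **(ii)** every $W_A$, $A\in\mathcal A$, is interior to the convex hull of $\{W_B:B\in\mathcal B\}$.

Claim (i) says that all entries of $\mu_B$ exceed $0.01$. This holds because $\mu_B$ is uniform, nearly uniform, or a permutation of $(0.1,0.8,0.1)$.

For (ii), let $K$ be the convex hull of $\Gamma W_M$ and the three channels $W_{J_k^\top}=\mathbf 1\iota_k^\top$. It does not depend on $\delta$. Differences of the latter three span the two-dimensional space of matrices with equal rows and zero row sums. Antisymmetrizing $W_M$ in its first two rows and in its first two columns gives $\frac{23}{300}(e_1-e_2)(e_1-e_2)^\top$. The orbit of this matrix spans the four-dimensional space with zero row and column sums. Hence $K$ has dimension six.

The average of the generators of $K$ is $U$, so $U$ is interior. All entries of $\nu$ exceed $0.01$, so $\mathbf 1\nu^\top$ is a convex combination of $U$ and the $\mathbf 1\iota_k^\top$ with positive weight on $U$. By (6), $W_{M^\top}$ is interior to $K$, and so is its orbit. The remaining channels $W_A$ equal $U$ or tend to $U$ as $\delta\to0$. This proves (ii).

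**Step 3: a joint law for $a$ and $b$.** We construct a strictly positive probability distribution $\lambda$ on $\mathcal A\times\mathcal B$ such that
$$\sum_B\lambda(A,B)(W_B-W_A)=0\quad\text{for all }A, \tag{7}$$
$$\sum_A\lambda(A,B)(\mu_A-\mu_B)=0\quad\text{for all }B, \tag{8}$$
$$\sum_{A,B}\lambda(A,B)\operatorname{diag}(\mu_A)W_B=O. \tag{9}$$

By (ii), there are strictly positive convex weights $\kappa(A,\cdot)$ with $W_A=\sum_B\kappa(A,B)W_B$. Averaging over $\Gamma$ makes $\kappa$ invariant. For $A\notin\mathcal J$, set $\lambda(A,B)=\tau\kappa(A,B)$. Define the remaining entries as the unique solution of
$$\sum_{k=1}^3\lambda(J_k,B)\,\iota_k=\mu_B-\tau\sum_{A\notin\mathcal J}\kappa(A,B)\mu_A .$$
By (i), they are positive for small $\tau>0$. By uniqueness, $\lambda$ is $\Gamma$-invariant. Summing coordinates in the display gives $\sum_A\lambda(A,B)=1$, and (8) follows.

Equation (7) holds by construction for $A\notin\mathcal J$. Each $J_k$ is fixed by column permutations. So $\sum_B\lambda(J_k,B)W_B$ is also fixed by them, and equals $\sum_B\lambda(J_k,B)\,U$. Since $W_{J_k}=U$, this is (7) for $J_k$.

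Normalize $\lambda$ to have mass one. The left side of (9) is then a $\Gamma$-invariant probability matrix, so it equals $O$.

Finally, fix $0<\eta<\min(\varepsilon,1)$ and mix $\lambda$ with the point mass at $(O,O)$, giving the point mass weight $1-\eta$. This preserves positivity and (7)–(9). Both marginals now give $O$ probability greater than $1-\eta$.

**Step 4: the equations are linearly independent.** Let $L$ be the linear map sending $\lambda\in\mathbb R^{\mathcal A\times\mathcal B}$ to the left sides of (7)–(9). Its target is $(\mathbb R^6)^{\mathcal A}\times(\mathbb R^2)^{\mathcal B}\times\mathbb R^{3\times3}$, where $\mathbb R^6$ denotes matrices with zero row sums and $\mathbb R^2$ denotes zero-sum vectors. We show that $L$ is onto.

A linear functional vanishing on its image consists of affine functions $f_A,g_B$ with $f_A(W_A)=g_B(\mu_B)=0$, and a matrix $Q$, such that
$$f_A(W_B)+g_B(\mu_A)+\langle Q,\operatorname{diag}(\mu_A)W_B\rangle=0\quad\text{for all }A,B. \tag{10}$$
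For a vector $\mu$ with sum one, write $\mu=\sum_k\gamma_k(\mu)\iota_k$ and set
$$\Psi(\mu,W)=\sum_k\gamma_k(\mu)f_{J_k}(W).$$
This function is affine in each argument. Combining the equations (10) for $J_1,J_2,J_3$ gives
$$\Psi(\mu,W_B)+g_B(\mu)+\langle Q,\operatorname{diag}(\mu)W_B\rangle=0\quad\text{for all }\mu,B. \tag{11}$$
Comparing (10) with (11) shows that $f_A(W_B)=\Psi(\mu_A,W_B)$ for all $B$. The $W_B$ affinely span the channel space, so $f_A=\Psi(\mu_A,\cdot)$. In particular, $\Psi(\mu_A,W_A)=0$ for every $A$.

As $A$ ranges over $\mathcal C$, the pairs $(\mu_A,W_A)$ form a product of two affinely spanning sets. Hence $\Psi=0$, and every $f_A$ vanishes.

Taking $\mu=\mu_B$ in (11) now gives $\langle Q,B\rangle=0$ for all $B\in\mathcal B$. The same product structure shows that the affine span of $\mathcal C$ contains every probability matrix. The transposes of $\mathcal C$, which lie in $\mathcal B$, therefore span $\mathbb R^{3\times3}$. Thus $Q=0$, and (11) gives $g_B=0$. So $L$ is onto.

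**Step 5: the two models and (T1).** In both models let $Z_w$ be uniform and independent of the other genes.

- Under $G$, draw $(A,B)$ from $\lambda$. Draw $Z_u$ from $\mu_A$, and then $Z_v$ from row $Z_u$ of $W_B$.
- Under $H$, draw $(A,B)$ with probability $\lambda(B^\top,A^\top)$. Draw $Z_v$ from $\mu_{B^\top}$, and then $Z_u$ from row $Z_v$ of $W_{A^\top}$.

These are positive distributions that factorize over the respective graphs. They need not be faithful, since Lemma 1 replaces them by priors with densities.

Under $G$, equations (7), (8) and (9) say respectively that $(Z_u,Z_v)$ has law $A$ given $A$, law $B$ given $B$, and marginal law $O$. The model for $H$ is the same construction with $(A,B,u,v)$ replaced by $(B^\top,A^\top,v,u)$. It therefore has the same three properties.

Number each of $\mathcal A$ and $\mathcal B$ by $1,\dots,121$, with $O$ last, and use these numbers as expression levels. Put $r(k)=\zeta^{121-k}$ for $k\le120$ and $r(121)=1-\eta$. In each model define
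$$\pi_a(k)=\frac{r(k)}{P(Z_a=k)},\qquad\pi_b(k)=\frac{r(k)}{P(Z_b=k)}. \tag{12}$$
For small $\zeta>0$, all four curves take values in $(0,1)$ and are strictly increasing. Each dropout rate is $1-\sum_kr(k)<\eta$.

If level $k$ of $a$ has label $A$, then both models give
$$P(X_a=k,X_u=i,X_v=j)=r(k)A_{ij}.$$
The entries with $X_a=0$ are determined by these and by the margin $O$. The same holds for $b$. This proves (T1).

**Step 6: condition (T2).** A nearby point of $\mathbb A$ consists of two tables with a common $(u,v)$-margin $\tilde O$. It smoothly determines masses $\tilde r_a(k),\tilde r_b(k)$ of the nonzero levels, and conditional laws $\tilde A,\tilde B$ at those levels.

Build $\tilde L$ from these conditional laws as in (7)–(9). By Step 4 it is onto near the original point, so $\tilde L^+=\tilde L^\top(\tilde L\tilde L^\top)^{-1}$ is smooth there. Set
$$\tilde\lambda=\lambda+\tilde L^+\big((0,0,\tilde O)-\tilde L\lambda\big).$$
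This solves the perturbed equations and equals $\lambda$ at the original point. It is positive nearby, and summing the entries of (9) shows that it has mass one.

The construction of Step 5 for $G$, with $\tilde r_a,\tilde r_b$ in (12), now reproduces the perturbed tables. It is a smooth local right inverse of $\Phi_G$. Applying the same argument after exchanging $a$ with $b$ and $u$ with $v$ gives one for $\Phi_H$. This proves (T2).

Strict monotonicity and the bound on the dropout rates are open conditions. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3

Divide the genes into three or five groups of size $m$, one for each role in the twin construction and with the appropriate levels. In setting 1, use three consecutive groups, so that the order is respected. Choose one gene from each group, uniformly and independently.

Comparisons within $[G]\cup[H]$ involve nine terms that need not cancel in setting 1: three with no parent and six with one. In setting 2 there are seven:
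$$s(b\mid\varnothing),\ \ s(v\mid\varnothing),\ \ s(v\mid b),\ \ s(b\mid v),\ \ s(u\mid a),\ \ s(v\mid b,u),\ \ s(u\mid a,v).$$
Fix one such term and condition on the genes chosen for its family. Each other gene in its panel is chosen with probability at most $1/m$. The probability that some panel contains a chosen gene outside its own family is therefore below $9\cdot3/35<1$ in setting 1, and below $7\cdot5/35=1$ in setting 2. Fix a choice for which this does not happen.

Place $G$ or $H$ on the chosen genes and leave all others isolated. Use the coordinates (3) for the twins. Let $\psi$ collect the remaining parameters: the laws and curves of the isolated genes and, in setting 2, the curves of $w,u,v$.

Suppose the score is consistent. By Fubini's theorem there are $t,\psi,\omega,\omega'$ such that it recovers $G$ at $(t,\omega,\psi)$ and $H$ at $(t,\omega',\psi)$, each with probability tending to one.

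The terms of the isolated genes cancel in comparisons between the two classes, as do those of $w$ and $a$ in setting 2. Each remaining term reads one family of the twin construction together with some isolated genes. This gene set has the same observed law at both parameter values. Indeed, the family laws agree by (3), they still agree after identical dropout channels are applied to $u$ and $v$, and the isolated genes are independent of them.

The event that the best graph in $[G]$ strictly outscores the best graph in $[H]$, within the search space, is determined by the tables of these gene sets. Its probability tends to one at the first parameter and to zero at the second. This contradicts Lemma 2. ∎

### A.6 Proof of Theorem 4

The empirical maxima in both scores are within $O_P(n^{-1/2})$ of their population values, because the level sets are finite and all probabilities are positive.

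**Part (a).** Let
$$r_{ij}(x,y)=\frac{P(Z_i=x,Z_j=y)}{P(Z_i=x)P(Z_j=y)},\qquad w_{ij}=\max_{x,y}r_{ij}(x,y).$$
The detection curves cancel from the observed ratio and every level is nonzero, so the empirical maximum estimates $w_{ij}$. Genes in different components have $w_{ij}=1$. For almost every $\theta$, adjacent genes are dependent and have $w_{ij}>1$.

If $j$ is an internal vertex of the path from $i$ to $k$, then
$$r_{ik}(x,z)=\sum_yr_{ij}(x,y)\,P(Z_j=y\mid Z_k=z).$$
Hence $w_{ik}\le w_{ij}$. The weights in this sum are positive, so equality forces some row of $r_{ij}$ to equal $w_{ij}$ throughout. Every row averages to one under the law of $Z_j$. Thus equality forces $w_{ik}=w_{ij}=1$.

Shortening a path from either end now shows that a nonadjacent pair has strictly smaller weight than every edge on its path. With probability tending to one, the empirical scores retain these strict inequalities, true edges have positive scores, and pairs in different components have negative scores.

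The score of a DAG in $\mathcal G_1$ is the total score of its skeleton, and the possible skeletons are exactly the forests. On the event above, a maximizing forest has no edge between different true components. Suppose it contains a false edge $ik$. After deleting this edge, some edge on the true path from $i$ to $k$ joins two components of what remains. Adding it gives a forest of higher score, a contradiction.

The maximizing forest therefore contains only true edges, and by positivity it contains all of them. DAGs in $\mathcal G_1$ with the same skeleton are Markov equivalent.

**Part (b).** With a known order, each parent set is optimized separately. Let $f(y)=P(Z_i=x_i\mid\mathbf Z_{\operatorname{pa}(i)}=y)$. For almost every $\theta$, this function has a unique maximizer. For any set $S$ of predecessors of $i$ and any vector $z$ of levels,
$$P(X_i=x_i\mid\mathbf X_S=z)=\pi_i(x_i)\,\mathbb E\big[f(\mathbf Z_{\operatorname{pa}(i)})\mid\mathbf Z_S=z\big].$$
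If $S\supseteq\operatorname{pa}(i)$, the maximum over $z$ is $\pi_i(x_i)\max f$. Otherwise every such expectation gives positive weight to at least two parent configurations, so the maximum is strictly smaller.

The penalty $n^{-1/4}$ tends to zero and dominates the estimation error. Hence $\operatorname{pa}(i)$ is the unique maximizing parent set with probability tending to one. ∎
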